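# Counting the Lyapunov-like Functions Needed to Certify Until Formulas Robustly in Compact Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many Lyapunov-like functions it takes to certify a linear temporal logic (LTL) formula for a hybrid system. We consider hybrid inclusions with regular data and compact flow, jump, and initial sets. Formulas are built from conjunction, disjunction, and the strong and weak until operators, nested to any depth. They are required to hold along complete solutions, robustly to small perturbations. First, we show that robust satisfaction is equivalent to strict inequalities on finitely many polynomials of the state and a timer, whose number depends only on the formula. Second, one function suffices for all systems if and only if the formula is positional, that is, games with this objective can be won without memory. The function can then be chosen independent of the timer, and the formula is certified by a scalar hybrid comparison system. Third, we find the exact worst-case number of functions for every positive Boolean combination of until formulas on distinct propositions. It is $R$ for a conjunction of $R$ such formulas and $\binom{R}{\lfloor R/2\rfloor}$ for their disjunction. The lower bounds use systems with set-valued jumps. They apply to all continuous functions, whatever the form of the inequalities.

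## I. Introduction

### A. Background and Motivation

Lyapunov-like certificates establish temporal properties of a system from inequalities on its data. Han and Sanfelice [2] developed such certificates for the *always* and *eventually* operators in hybrid inclusions. Han, Maghenem, and Sanfelice [1] treated the *until* operators. Their main conditions for strong until use three functions: a barrier function, one function for progress during flows, and one for progress at jumps.

That work leaves three questions. Its infinitesimal conditions are sufficient, and one would like conditions that are also necessary. It considers replacing the system by a scalar hybrid system that bounds a single function $v$, and observes that the comparison argument fails in general because the jump times need not match [1, Sec. IV-B]. A timer gives a sufficient condition [1, Sec. IV-C], but the reach of scalar comparison is not determined. Finally, it proposes to certify complex formulas by decomposing them into basic ones. One would like to know whether a few functions per operator can be enough.

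Sufficient certificates for classes of LTL formulas, based on automata, appear in [4]–[7]. In [7], additional functions are used to lower the degree of the templates. Converse theorems are known for robust safety [8], [9] and for robust reach-avoid-stay in hybrid systems [10], where one function is shown to suffice. Complete proof rules for general specifications are known for programs [11] and, recently, for stochastic differential equations [12]. To our knowledge, the number of continuous functions that a formula requires has not been studied.

### B. Contributions

We answer the three questions for robust satisfaction, along complete solutions, of formulas built from $\wedge$, $\vee$, $\mathcal U_s$, and $\mathcal U_w$. The systems are compact and regular in the sense of Assumption 2.1.

- Theorem 3.4 shows that robust satisfaction of a formula $\psi$ is equivalent to a certificate made of $2^{O(|\psi|)}$ polynomials of the state and a timer. Zeno solutions are allowed, and propositions may switch infinitely often in bounded time.
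- Theorem 3.5 shows that scalar comparison succeeds for every system robustly satisfying $\psi$ exactly when $\psi$ is positional. This property is decidable. It holds for both until formulas and for the formula expressing eventual conditional invariance (ECI). For every other kind of formula, meaning every nonpositional one, scalar comparison already fails for a planar system.
- Theorem 3.7 gives the exact worst-case number of functions for positive Boolean combinations of until formulas on distinct propositions. It can be exponential in the length of the formula. Hence, no comparison method with a bounded number of continuous functions per operator is complete.

Several tools are borrowed. Finite abstractions that are complete under robustness appear in [13], ranks on a product with an automaton in [11], and the smoothing of value functions in [14]. The link between positionality and ordered graphs, including the subset game in Lemma 5.1, is taken from Ohlmann [15]. Widths of partial orders measure memory in safety games [17], and the Borsuk–Ulam theorem bounds the number of continuous parameters in [18]. The main new steps are the passage from a continuous scalar function to a memoryless strategy, the passage from a finite order to a timer-free differential inequality, and the matching bounds in Theorem 3.7.

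Section II contains preliminaries and Section III states the results. They are proved in Sections IV–VI.

**Notation.** The closed unit ball is $\mathbb B$, and $|x|_K$ is the distance from $x$ to $K$, with $|x|_\emptyset=\infty$. Inequalities between vectors, $\lceil\cdot\rceil$, and $\lfloor\cdot\rfloor$ are taken componentwise. The symbol $\subset$ allows equality.

## II. Preliminaries

### A. Hybrid Systems

We use the model and the concept of solution of [3]:
$$
\mathcal H:\qquad \dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,
$$
with $x\in\mathbb R^n$ and a nonempty initial set $\mathcal X_o$. The domain of a solution $\phi$ is totally ordered by $t+j$. The solution is *complete* if its domain is unbounded.

**Assumption 2.1.** The sets $C$, $D$, and $\mathcal X_o$ are compact. The maps $F$ and $G$ are outer semicontinuous and locally bounded. The values of $F$ on $C$ are nonempty and convex, and those of $G$ on $D$ are nonempty.

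Let $M$ be the largest norm of a vector in $F(C)$, with $M=0$ if $C=\emptyset$. For $\delta\ge0$, the perturbed system $\mathcal H_\delta$ has the initial set $\mathcal X_o+\delta\mathbb B$ and the data
$$
\begin{aligned}
C_\delta&=C+\delta\mathbb B, & F_\delta(x)&=\operatorname{con}F((x+\delta\mathbb B)\cap C)+\delta\mathbb B,\\
D_\delta&=D+\delta\mathbb B, & G_\delta(x)&=G((x+\delta\mathbb B)\cap D)+\delta\mathbb B.
\end{aligned}
$$
A *flow* of $\mathcal H_\delta$ of duration $s$ is an absolutely continuous $\xi:[0,s]\to\mathbb R^n$ with $\xi\in C_\delta$ and $\dot\xi\in F_\delta(\xi)$ almost everywhere. Every point of $\mathbb R^n$ is a flow of duration zero. If $\xi$ is a flow of $\mathcal H_\delta$ and $z$ is Lipschitz with $|z|,|\dot z|\le c$, then $\xi+z$ is a flow of $\mathcal H_{\delta+c}$.

### B. LTL and Until Operators

Let $\mathcal P$ be a finite set of atomic propositions. Elements of $\Sigma:=2^{\mathcal P}$ are *letters*. As part of its data, a system assigns an arbitrary set $P\subset\mathbb R^n$ to each $p\in\mathcal P$. Define
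$$
\ell(x):=\{p:x\in P\},\qquad \ell_\delta(x):=\{p:|x|_{\mathbb R^n\setminus P}>\delta\}.
$$
Then $\ell_\delta(x)\subset\ell(x)$, and $\ell_\delta(x)\subset\ell_\delta(x')$ for all $x'$ near $x$. Moreover,
$$
|x-x'|\le c\quad\Longrightarrow\quad \ell_{\delta+c}(x)\subset\ell_\delta(x').\tag{1}
$$

Formulas are generated by
$$
\psi::=\mathrm{true}\mid\mathrm{false}\mid p\mid\psi\wedge\psi\mid\psi\vee\psi\mid\psi\,\mathcal U_s\,\psi\mid\psi\,\mathcal U_w\,\psi .
$$
There is no next operator. A negated proposition is represented by a new proposition.

A formula is evaluated on a signal $\lambda:E\to\Sigma$, where $E$ is totally ordered and has a least element. The proposition $p$ holds at $s$ if $p\in\lambda(s)$. The formula $\psi_1\mathcal U_s\psi_2$ holds at $s$ if, for some $s'\ge s$, $\psi_2$ holds at $s'$ and $\psi_1$ holds on $[s,s')$. The formula $\psi_1\mathcal U_w\psi_2$ holds at $s$ if $\psi_1\mathcal U_s\psi_2$ does, or if $\psi_1$ holds at all $s'\ge s$. We write $\Diamond\psi=\mathrm{true}\,\mathcal U_s\psi$ and $\Box\psi=\psi\,\mathcal U_w\mathrm{false}$. A signal *satisfies* $\psi$ if $\psi$ holds at $\min E$. The set of infinite words $w=w_0w_1\cdots$ satisfying $\psi$ is $L(\psi)$.

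**Lemma 2.2.**

1) If $\lambda$ satisfies $\psi$ and $\lambda(s)\subset\lambda'(s)$ for all $s$, then $\lambda'$ satisfies $\psi$.
2) Suppose that $E$ is the union of intervals $E_0<E_1<\cdots$, each with a least element, and that $\lambda=w_k$ on $E_k$. Then $\lambda$ satisfies $\psi$ if and only if $w\in L(\psi)$. In particular, repeating each letter of a word finitely many times does not affect membership in $L(\psi)$.

*Proof.* Both items follow by induction on $\psi$. For 2), one shows that a subformula holds at $s\in E_k$ if and only if it holds at position $k$ of $w$. For an until operator, a witness in $E_{k'}$ gives the witness $k'$. Conversely, a witness $k'$ gives the witness $s$ if $k'=k$, and $\min E_{k'}$ otherwise. ∎

**Definition 2.3 (Robust satisfaction).** The system $\mathcal H$ *robustly satisfies* $\psi$ if, for some $\delta>0$, the signal $\ell_\delta\circ\phi$ satisfies $\psi$ for every complete solution $\phi$ to $\mathcal H_\delta$ from $\mathcal X_o+\delta\mathbb B$.

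The property persists when $\delta$ is decreased. It implies that $\ell\circ\phi$ satisfies $\psi$ for every complete solution $\phi$ to $\mathcal H$ from $\mathcal X_o$. As in the "pre" notions of [1], completeness of maximal solutions is a separate matter. Unlike [1], we prescribe the initial set, since $p\,\mathcal U q$ cannot hold with a margin from the boundary of $P\cup Q$.

### C. Positional Formulas

A *game* is a finite directed graph with a letter on each edge and at least one edge leaving each vertex. Each vertex belongs to Eve or to Adam, and its owner selects the next edge. Eve wins an infinite play if its word is in $L(\psi)$. A vertex is *winning* if she has a strategy that wins all plays from it.

**Definition 2.4 (Positionality).** The formula $\psi$ is *positional* if, in every game, Eve can fix one outgoing edge at each of her vertices so that she wins all resulting plays from all winning vertices.

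We use three known facts.

- The complement of $L(\psi)$ is accepted by a nondeterministic Büchi automaton with $2^{O(|\psi|)}$ states [19].
- In every game, Eve has a finite-memory strategy that wins from all winning vertices [20].
- Positionality is decidable, in time polynomial in the size of a deterministic parity automaton for $L(\psi)$ [16, Thms. 3.2 and 3.3].

## III. Characterizing the Number of Functions

### A. Certificates

In the first two definitions, $a$ stands for $\ell_\mu(x)$ in every inequality that involves $x$.

**Definition 3.1 (Certificate of order $m$).** A *certificate of order $m$* for $\psi$ consists of constants $T>0$, $\mu>MT$, and $y_o\in\mathbb Z^m$, gains $\Gamma_a:\mathbb Z^m\to\mathbb Z^m$ that are nondecreasing in their argument and in $a\in\Sigma$, and a $\mathcal C^1$ function $V:\mathbb R^n\times[0,T]\to\mathbb R^m$ such that:

- **(C1)** $V(\cdot,0)<y_o$ on $\mathcal X_o$, and $V(\cdot,0)>0$ on $C\cup D$.
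- **(C2)** $\partial_\tau V_i(x,\tau)+\langle\nabla_xV_i(x,\tau),\eta\rangle<0$ for all $i$, $x\in C$, $\eta\in F(x)$, and $\tau\in[0,T]$.
- **(C3)** $V(x,0)<\Gamma_a(\lceil V(x,T)\rceil)$ for all $x\in C$.
- **(C4)** $V(\eta,0)<\Gamma_a(\lceil V(x,\tau)\rceil)$ for all $x\in D$, $\eta\in G(x)$, and $\tau\in[0,T]$.
- **(C5)** For each $w\notin L(\psi)$, some term of the sequence $y_0=y_o$, $y_{k+1}=\Gamma_{w_k}(y_k)$ has a nonpositive component.

Condition (C5) does not involve $\mathcal H$. The gains constructed below take finitely many values, so it is a property of a finite automaton.

We denote by $m(\psi)$ the least $m\ge1$ such that every system that satisfies Assumption 2.1 and robustly satisfies $\psi$ has a certificate of order $m$. The dimension $n$ and the sets $P$ range over all choices.

The next notion follows the format of [1, Sec. IV-C], with letters as inputs to the comparison system. The function depends on $x$ alone.

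**Definition 3.2 (Scalar comparison certificate).** A *scalar comparison certificate* for $\psi$ consists of constants $\theta>0$, $\mu>2M\theta$, and $y_o\in\mathbb R$, a $\mathcal C^1$ function $v:\mathbb R^n\to\mathbb R$, and functions $f_c,f_d:\mathbb R\times\Sigma\to\mathbb R$. Both $f_c$ and $f_d$ are nondecreasing in the letter, $f_c(\cdot,a)$ is Lipschitz, and $f_d(\cdot,a)$ is nondecreasing and lower semicontinuous. We require:

- **(S1)** $v<y_o$ on $\mathcal X_o$, and $v>0$ on $C\cup D$.
- **(S2)** $\langle\nabla v(x),\eta\rangle<f_c(v(x),a)$ for all $x\in C$ and $\eta\in F(x)$.
- **(S3)** $v(\eta)<f_d(v(x),a)$ for all $x\in D$ and $\eta\in G(x)$.
- **(S4)** For each $w\notin L(\psi)$, every sequence $y_0=y_o,y_1,\dots$ in which $y_{k+1}$ results from $y_k$ by a $w_k$-step has a nonpositive term.

Here, a *$b$-step* either follows $\dot y=f_c(y,b)$ for time $\theta$, or follows it for any time in $[0,\theta]$ and then applies $y^+=f_d(y,b)$.

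Lower bounds should not depend on a particular format. We prove them for a weaker notion.

**Definition 3.3 (Conclusive map).** Let $C=\emptyset$. A continuous map $v:\mathbb R^n\to\mathbb R^m$ is *conclusive* for $\psi$ if $\ell(x_0)\ell(x_1)\cdots\in L(\psi)$ for every sequence in $D$ with
$$
v(x_0)\in v(\mathcal X_o),\qquad v(x_{k+1})\in v(G(x_k))\quad\forall k.\tag{2}
$$

Any relation among $v(x)$, $\ell(x)$, and $v(\eta)$ that holds at all jumps of $\mathcal H$ also holds along the sequences (2). If $v$ is not conclusive, then no such relation, combined with knowledge of $v(\mathcal X_o)$, can imply $\psi$.

### B. Main Results

**Theorem 3.4 (Necessary and sufficient conditions).** *Under Assumption 2.1, $\mathcal H$ robustly satisfies $\psi$ if and only if it has a certificate for $\psi$. The function $V$ can be chosen polynomial, with order equal to the number of states of any Büchi automaton accepting the complement of $L(\psi)$. In particular, $m(\psi)\le2^{O(|\psi|)}$.*

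**Theorem 3.5 (One function).** *For a formula $\psi$, and systems satisfying Assumption 2.1, the following are equivalent.*

1) *The formula $\psi$ is positional.*
2) *A system robustly satisfies $\psi$ if and only if it has a scalar comparison certificate with $v$ polynomial.*
3) *$m(\psi)=1$.*
4) *Every system on $\mathbb R^2$ with $C=\emptyset$ and $\mathcal X_o\cup G(D)\subset D$ that robustly satisfies $\psi$ has a conclusive map $v:\mathbb R^2\to\mathbb R$.*

**Example 3.6.** The formulas $p\,\mathcal U_sq$ and $p\,\mathcal U_wq$ are positional, as also follows from Theorems 3.5 and 3.7. So are the Rabin formulas $\bigvee_i(\Diamond\Box p_i\wedge\Box\Diamond q_i)$ [21], including $\Diamond\Box p$, which expresses pre-ECI. A Rabin formula stays positional when conjoined with $\Box p$: restrict the game to the vertices and edges from which Eve can maintain $p$. One polynomial of the state therefore characterizes robust satisfaction of each of these formulas.

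The formulas $\Diamond p\wedge\Diamond q$ and $\Box\Diamond p\wedge\Box\Diamond q$ are not positional. To see this, give Eve one vertex with two loops, labeled $\{p\}$ and $\{q\}$. △

Now let $\psi_l$, $l=1,\dots,R$, be either $p_l\,\mathcal U_sq_l$ or $p_l\,\mathcal U_wq_l$, where the $2R$ propositions are distinct. Let $\psi$ be built from the $\psi_l$ using $\wedge$ and $\vee$. A *clause* is an inclusion-minimal set $K\subset\{1,\dots,R\}$ such that $\psi$ is false when exactly the $\psi_l$ with $l\in K$ are false. Thus $\psi$ is equivalent to $\bigwedge_K\bigvee_{l\in K}\psi_l$. Let $\Delta$ be the family of all subsets of clauses.

**Theorem 3.7 (Exact count).** *For such a formula, $m(\psi)=d$, where $d$ is the largest number of members of $\Delta$ none of which contains another. If $d\ge2$, there is a system on $\mathbb R^d$ with $C=\emptyset$, satisfying Assumption 2.1, that robustly satisfies $\psi$ and has no conclusive map into $\mathbb R^m$ for any $m<d$.*

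**Example 3.8.** The clauses of a conjunction are singletons, and a disjunction has the single clause $\{1,\dots,R\}$. Using Sperner's theorem for the latter,
$$
m\Big(\bigwedge_{l=1}^R p_l\,\mathcal U q_l\Big)=R,\qquad m\Big(\bigvee_{l=1}^R p_l\,\mathcal U q_l\Big)=\binom{R}{\lfloor R/2\rfloor}.
$$
A disjunction of twenty until formulas needs $184756$ functions in the worst case. In particular, the exponential growth in Theorem 3.4 cannot be avoided. △

## IV. Certifying General Formulas

### A. Sufficiency

**Proposition 4.1.** *Under Assumption 2.1, a certificate of either kind implies robust satisfaction. If $C=\emptyset$, the map $V(\cdot,0)$, respectively $v$, is conclusive.*

*Proof.* The right-hand sides of (C3), (C4), (S2), and (S3) are lower semicontinuous. Hence, each of (C1)–(C4) and (S1)–(S3) holds on a neighborhood of the compact set on which it is imposed. The flow inequalities are also preserved by convex combinations in $\eta$. All these inequalities therefore hold for the data of $\mathcal H_\delta$ when $\delta$ is small.

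Consider a certificate of order $m$, and take $\delta$ such that also $(M+\delta)T\le\mu-\delta$. Cut a complete solution $\phi$ to $\mathcal H_\delta$ from $\mathcal X_o+\delta\mathbb B$ into consecutive steps. Each step is a flow of duration $T$, or a shorter flow followed by a jump. Let $x_k$ be the starting point of step $k$, let $\bar x_k$ be the end of its flow, and put $w_k=\ell_\mu(\bar x_k)$.

By (C1)–(C4) and induction, $0<V(x_k,0)\le y_k$ for the sequence in (C5). Thus $w\in L(\psi)$. By (1), $w_k\subset\ell_\delta(\phi)$ from the start of step $k$ up to, but excluding, the start of step $k+1$. Lemma 2.2 shows that $\ell_\delta\circ\phi$ satisfies $\psi$.

For a scalar comparison certificate, take $(M+\delta)\theta\le\mu/2-\delta$, cut with $\theta$ in place of $T$, and put $w_k=\ell_{\mu/2}(x_k)$. Along the flow of step $k$, (1) gives $\ell_\mu(\phi)\subset w_k\subset\ell_\delta(\phi)$. Let $y$ take steps with the same durations and jumps as $\phi$. The scalar comparison lemma and (S1)–(S3) give $0<v(x_k)\le y_k$. Thus $w\in L(\psi)$ by (S4), and we conclude as before.

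Finally, let $C=\emptyset$. Since $\ell_\mu\subset\ell$, the same inductions apply to any sequence (2) with $w_k=\ell(x_k)$. ∎

### B. Reduction to a Finite Graph

A *labeled graph* is a finite directed graph with a nonempty set of initial vertices and a letter $a(u)$ at each vertex $u$. It *satisfies* $\psi$ if every infinite path from an initial vertex has its word in $L(\psi)$.

Suppose that $\mathcal H$ robustly satisfies $\psi$ with margin $\delta\le1$. Fix
$$
\varepsilon=\frac\delta8,\qquad \mu=3\varepsilon,\qquad T=\frac{\varepsilon}{(M+1)(8|\Sigma|+4)},\qquad \theta=(4|\Sigma|+2)T,\qquad \sigma=\frac{\varepsilon T}2 .
$$
Then $\mu>2M\theta\ge MT$, and a flow of $\mathcal H_\delta$ of duration at most $2T$ moves by at most $\varepsilon$.

Let $X=(C\cup D\cup G(D)\cup\mathcal X_o)+\mathbb B$. Choose a finite set $U\subset\mathbb R^n$ such that each $x\in X$ is within $\sigma/2$ of some $[x]\in U$. The labeled graph $\mathcal G$ has vertex set $U$ and labels $a(u)=\ell_{6\varepsilon}(u)$. A vertex is initial if it is within $\sigma/2$ of $\mathcal X_o$.

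A *flow from $u$* is a flow $\xi$ of $\mathcal H_\varepsilon$ of duration $s\le2T$ with $|\xi(0)-u|\le\sigma$. There is an edge $u\to u'$ if some flow from $u$ satisfies one of the following:

- **(E1)** $s\ge T/2$ and $|\xi(s)-u'|\le\sigma$;
- **(E2)** $\xi(s)\in D_\varepsilon$ and $|\eta-u'|\le\sigma$ for some $\eta\in G_\varepsilon(\xi(s))$.

By (1),
$$
\text{if a flow from $u$ ends within $\varepsilon$ of $x$, then } a(u)\subset\ell_\mu(x).\tag{3}
$$

**Lemma 4.2.** *The graph $\mathcal G$ satisfies $\psi$.*

*Proof.* Take a path $u_0\to u_1\to\cdots$ from an initial vertex, with witnessing flows $\xi_k$. The endpoint of the $k$th witness, taken after the jump in case (E2), is within $2\sigma$ of $\xi_{k+1}(0)$.

We close this gap. In case (E1), add to $\xi_k$ a linear function of time that vanishes at time zero. Its size is at most $2\sigma\le\varepsilon$ and its slope is at most $4\sigma/T=2\varepsilon$. In case (E2), move the landing point of the jump. The pieces form a complete solution $\phi$ to $\mathcal H_{3\varepsilon}$ from $\mathcal X_o+\delta\mathbb B$.

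On the $k$th piece, excluding the start of the next, $\phi$ is within $2\varepsilon$ of $u_k$. Hence $\ell_\delta(\phi)\subset a(u_k)$ there. Lemma 2.2 gives $a(u_0)a(u_1)\cdots\in L(\psi)$. ∎

### C. From Rankings to Certificates

**Definition 4.3 (Ranking).** Let $\rho$ map the vertices of a labeled graph to $\{1,\dots,N\}^m$. Given a word $w$ and indices $i_0,i_1,\ldots\in\{1,\dots,m\}$, a *sliding path* consists of an initial vertex $\hat u_0$ and edges $u_k\to\hat u_{k+1}$ such that
$$
a(u_k)\subset w_k,\qquad \rho_{i_k}(u_k)\le\rho_{i_k}(\hat u_k)\qquad\forall k\ge0 .
$$
We call $\rho$ a *ranking of order $m$* if, for each $w\notin L(\psi)$, some sequence of indices admits no sliding path.

Given a ranking, let $y_o$ be the componentwise maximum of $\rho$ over the initial vertices. For integers $k\le N$, put
$$
\gamma^a_{ij}(k):=\max\{\rho_j(u'):\ u\to u',\ a(u)\subset a,\ \rho_i(u)\le k\},\tag{4}
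$$
with $\max\emptyset=0$. For $k>N$, put $\gamma_{ij}^a(k)=N+1$. Define $\Gamma_a(y)_j:=\min_i\gamma^a_{ij}(y_i)$. These gains are nondecreasing in $y$ and in $a$.

**Lemma 4.4.** *The gains $\Gamma_a$ and the vector $y_o$ satisfy (C5).*

*Proof.* Let $w\notin L(\psi)$, with indices $i_k$ as in Definition 4.3. All components of all $y_k$ are at most $N$. Suppose that they are all positive. Choose an initial $\hat u_0$ with $\rho_{i_0}(\hat u_0)=y_{0,i_0}$. Choose an edge $u_k\to\hat u_{k+1}$ attaining the maximum in
$$
\gamma^{w_k}_{i_ki_{k+1}}(y_{k,i_k})\ge y_{k+1,i_{k+1}}>0 .
$$
Then $\rho_{i_k}(u_k)\le y_{k,i_k}\le\rho_{i_k}(\hat u_k)$ for all $k$. This is a sliding path, a contradiction. ∎

**Proposition 4.5.** *If $\mathcal G$ has a ranking of order $m$, then $\mathcal H$ has a certificate of order $m$ with $V$ polynomial.*

*Proof.* For $(x,\tau)\in\mathbb R^{n+1}$, let $W_i(x,\tau)$ be the least $\rho_i(u)$ such that a flow from $u$ ends at $x$ and has duration within $T/4$ of $\tau$. If there is no such $u$, let $W_i(x,\tau)=N+1$. The flows of $\mathcal H_\varepsilon$ are uniformly Lipschitz and closed under uniform limits, so $W_i$ has closed sublevel sets.

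Let $\widetilde V$ be the convolution of $W$ with a smooth probability density supported in the ball of radius $r=\sigma/2\le T/4$. Flows of duration zero give
$$
1\le\widetilde V,\qquad\qquad \widetilde V(x,0)\le\rho([x])\quad\forall x\in X.\tag{5}
$$

Let $x\in C$, $\eta\in F(x)$, and $\tau\in[0,T]$. For all small $h>0$ and all $(x',\tau')$ within $r$ of $(x,\tau)$, the segment $x'+t\eta$, $0\le t\le h$, is a flow of $\mathcal H_\varepsilon$. Appending it to a flow ending at $x'$ shows that $W(x'+h\eta,\tau'+h)\le W(x',\tau')$. After integration,
$$
\partial_\tau\widetilde V_i(x,\tau)+\langle\nabla_x\widetilde V_i(x,\tau),\eta\rangle\le0.\tag{6}
$$

Next, fix $x\in C\cup D$, $\tau\in[0,T]$, and $i$, and let $a=\ell_\mu(x)$. Some $(x',\tau')$ within $r$ of $(x,\tau)$ has $W_i(x',\tau')\le\lfloor\widetilde V_i(x,\tau)\rfloor$. If this value of $W_i$ is $N+1$, then every $\gamma^a_{ij}(\lfloor\widetilde V_i(x,\tau)\rfloor)$ equals $N+1$. Otherwise, it equals $\rho_i(u)$ for a flow from $u$ ending at $x'$, and $a(u)\subset a$ by (3). If $\tau=T$, this flow lasts at least $T/2$, so $u\to[x]$ by (E1). If $x\in D$ and $\eta\in G(x)$, then $u\to[\eta]$ by (E2). Since $i$ is arbitrary, (4) yields
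$$
\rho([x])\le\Gamma_a(\lfloor\widetilde V(x,T)\rfloor),\qquad \rho([\eta])\le\Gamma_a(\lfloor\widetilde V(x,\tau)\rfloor),\tag{7}
$$
the second for $x\in D$ and $\eta\in G(x)$.

Approximate each $\widetilde V_i-\frac12-\frac{\tau}{4T}$ by a polynomial $V_i$ in the $\mathcal C^1$ norm on $X\times[0,T]$. By (6), a close enough approximation satisfies (C2) and $\widetilde V-1<V<\widetilde V$. Then $\lceil V\rceil\ge\lfloor\widetilde V\rfloor$, so (5) and (7) give (C1), (C3), and (C4). Lemma 4.4 gives (C5). ∎

### D. Proof of Theorem 3.4

By Propositions 4.1 and 4.5, it remains to rank $\mathcal G$. Take a Büchi automaton for the complement of $L(\psi)$, with states $1,\dots,m$. Form the graph with an edge $(u,i)\to(u',j)$ whenever $u\to u'$ and the automaton can move from $i$ to $j$ on a letter containing $a(u)$. Let $h_i(u)$ be the supremum of the number of visits to accepting states along paths from $(u,i)$, counting the first vertex.

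If $h_i(u)>m|U|$, a cycle through an accepting state is reachable from $(u,i)$. By Lemmas 2.2 and 4.2, this is impossible when $u$ and $i$ are both initial. Define
$$
\rho_i(u)=1+\min\{h_i(u),\,m|U|+1\}.
$$
For $w\notin L(\psi)$, let $i_0,i_1,\dots$ be an accepting run on $w$. Along a sliding path, induction gives
$$
h_{i_{k+1}}(\hat u_{k+1})\le h_{i_k}(u_k)\le h_{i_k}(\hat u_k)\le m|U|.
$$
The first inequality is strict whenever $i_k$ is accepting, which happens infinitely often. Hence no sliding path exists, and $\rho$ is a ranking. ∎

## V. Certifying Formulas using One Function

We prove Theorem 3.5. Proposition 4.1 gives the implications 2) ⇒ 4) and 3) ⇒ 4), and the "if" part of 2). We show that 1) implies 3) and 2), and that 4) implies 1).

### A. Rankings of Order One

The next lemma adapts the ordering argument in [15]. With Lemma 4.2 and Proposition 4.5, it proves 1) ⇒ 3).

**Lemma 5.1.** *If $\psi$ is positional, every labeled graph satisfying $\psi$ has a ranking of order one.*

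*Proof.* Let $U_\infty$ be the set of vertices from which an infinite path starts. Consider the game in which Eve owns the nonempty sets $A\subset U_\infty$ and Adam owns the elements $u\in U_\infty$. There is an edge $A\to u$ if $u\in A$, and an edge $u\to A$ if $A$ contains a successor of $u$. Both carry the letter $a(u)$. Eve wins from every set containing an initial vertex, by following a path of the graph and using Lemma 2.2.

Let $c(A)\in A$ be a choice as in Definition 2.4. Enumerate $U_\infty$ by $u^{l+1}=c(U_\infty\setminus\{u^1,\dots,u^l\})$, for $l\ge0$. The vertices outside $U_\infty$ form an acyclic graph that no edge leaves. Give them the lowest ranks, so that their edges strictly decrease the rank. Then rank $u^1,u^2,\dots$ in increasing order.

Consider a sliding path for a word $w$. Every $u_k$ lies in $U_\infty$, since otherwise the ranks would decrease forever. Let $A_k=\{u:\rho(u)\ge\rho(u_k)\}$. Then $\hat u_k\in A_k$ and $c(A_k)=u_k$. Thus $A_0,u_0,A_1,u_1,\dots$ is a play that follows $c$ from a winning vertex. Its word is in $L(\psi)$, and so is $w$ by Lemma 2.2. ∎

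### B. Removing the Timer

We prove the "only if" part of 2), assuming 1). Enlarge $\mathcal G$ by a noninitial copy $u^*$ of each vertex $u$, with the same label. Add the edge $u\to u^*$ and, for each edge $u\to u'$ of $\mathcal G$, the edge $u^*\to u'$. By Lemma 2.2, the new graph satisfies $\psi$. Let $\rho$ be a ranking of order one for it, with initial level $y_o$ and gains $\gamma_a:=\gamma^a_{11}$.

Lemma A.1 in the Appendix provides a constant $\kappa>0$ and bounded Lipschitz vector fields $g_b$ on $\mathbb R$, for $b\in\Sigma$. Let $\Phi_b^s$ be their flows, and put
$$
f_c(y,a)=\kappa+\max_{b\subset a}g_b(y),\qquad f_d(y,a)=\gamma_a(\lceil y-\tfrac12\rceil)+\tfrac12 .
$$
These functions have the regularity and monotonicity required in Definition 3.2. We verify (S1)–(S4) with $0$ and $y_o$ replaced by $\frac12$ and $y_o+\frac12$. Shifting $v$ and $y$ by $\frac12$ then finishes the proof.

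*Step 1: a Lipschitz function.* A *history* of $x$ consists of $u\in U$, a number $e\ge0$, and a flow $\xi$ of $\mathcal H_e$ of duration $s\le2T$, with $|\xi(0)-u|\le\sigma/2+e$ and $\xi(s)=x$. Its *cost* is
$$
\Phi^s_{a(u)}\big(\max\{\rho(u),\Lambda e\}\big),\qquad \Lambda:=2(N+1)/\sigma .
$$
Let $W(x)$ be the infimum of these costs. By Lemma A.1a) and the edge $u\to u^*$,
$$
\text{cost}\ \ge\ \min\{\rho(u),\gamma_{a(u)}(\rho(u))\}\ \ge\ 1.\tag{8}
$$
Translating $\xi$ by $z$ and increasing $e$ by $|z|$ gives a history of $x+z$. The maps $\Phi_b^s$, $s\le2T$, are uniformly Lipschitz, so $W$ is Lipschitz.

For $x\in X$, the history with $u=[x]$ and $e=s=0$ gives $W(x)\le\rho([x])$. Call a history *short* if $e\le\sigma/2$ and $s\le T$. On $X$, the infimum may be restricted to short histories. Indeed, if $e>\sigma/2$, the cost is at least $N+1$. If $e\le\sigma/2$ and $s>T$, then $u\to[x]$ by (E1), and Lemma A.1a) bounds the cost below by $\gamma_{a(u)}(\rho(u))\ge\rho([x])$.

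*Step 2: flows.* Let $x\in C$, $\eta\in F(x)$, $a=\ell_\mu(x)$, and $|x'-x|\le1/(2\Lambda)$. For small $h>0$, the segment $x'+t\eta$, $0\le t\le h$, is a flow of $\mathcal H_{1/\Lambda}$. Append it to a short history of $x'$, and replace $e$ by $\max\{e,1/\Lambda\}$. This leaves $\max\{\rho(u),\Lambda e\}$ unchanged. Since $a(u)\subset a$ by (3),
$$
W(x'+h\eta)\le\max_{b\subset a}\Phi_b^h(W(x')).
$$
Hence $\langle\nabla W(x'),\eta\rangle\le f_c(W(x'),a)-\kappa$ at almost every such $x'$.

Mollifying with a small radius $r$ gives a smooth $\tilde v$ with $|\tilde v-W|=O(r)$ and
$$
\langle\nabla\tilde v(x),\eta\rangle\le f_c(\tilde v(x),a)-\kappa+O(r),
$$
uniformly in $x\in C$ and $\eta\in F(x)$. A $\mathcal C^1$ approximation of $\tilde v$ gives a polynomial $v$ that satisfies (S2) and $|v-W|<\frac14$ on $X$. Since $1\le W(x)\le\rho([x])$ on $X$, it also satisfies (S1).

*Step 3: jumps.* Let $x\in D$, $\eta\in G(x)$, and $a=\ell_\mu(x)$. Take a short history of $x$ with cost below $v(x)+\frac12$, and let $k$ be the minimum in (8). Then $k\le\lceil v(x)-\frac12\rceil$. Since $\rho(u^*)\le\gamma_{a(u)}(\rho(u))$, one of $u$ and $u^*$ has rank at most $k$. By (E2) and (3), both have an edge to $[\eta]$ and a label contained in $a$. Therefore
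$$
v(\eta)<\rho([\eta])+\tfrac12\le\gamma_a(k)+\tfrac12\le f_d(v(x),a),
$$
which is (S3).

*Step 4: the comparison system.* Let $y\le k+\frac12$ with $k\in\{0,\dots,N\}$. After an $a$-step, $y\le\gamma_a^j(k)+\frac12$ for some iterate $\gamma_a^j$ with $j\ge1$. If $\gamma_a(k)\le k$, this holds with $j=1$, by Lemma A.1b) and the definition of $f_d$. Otherwise, the iterates of $k$ increase to a fixed point in $\{0,\dots,N\}$, to which the first case applies.

Thus, along steps reading $w\notin L(\psi)$, the values $y_k-\frac12$ are bounded by a subsequence of the gain iteration for a word obtained from $w$ by repeating letters. That word is not in $L(\psi)$. By Lemma 4.4 the iteration reaches $0$, where it stays. This proves (S4). ∎

### C. Necessity of Positionality

We prove 4) ⇒ 1). Take a game with at least one winning vertex, and a finite-memory strategy that wins from all winning vertices. Their product is a finite graph whose *nodes* and edges lie over the vertices and edges of the game. Each edge $e$ inherits a letter $a(e)$, and we write $e^+$ for its target. This graph has the following properties:

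- A node over a vertex of Adam has an outgoing edge over each of his moves.
- A node over a vertex of Eve has one outgoing edge.
- There is an initial node over each winning vertex, and all infinite paths from initial nodes have their words in $L(\psi)$.

*A planar system.* Place distinct points $x_e$ on the horizontal axis, one for each edge $e$. Let $\alpha=(0,1)$ and $\zeta=(0,-1)$. Let $I_e^+$ be the segment from $x_e$ to $\alpha$, and $I_e^-$ the segment from $x_e$ to $\zeta$. For a node $\nu$, let $J(\nu)$ be the union of the $I_e^-$ over the edges leaving $\nu$. It contains $\zeta$. Define $C=\emptyset$ and
$$
D=\bigcup_e(I_e^+\cup I_e^-),\qquad \mathcal X_o=\bigcup_{\nu\text{ initial}}J(\nu),\qquad G(x)=\{\zeta\}\cup\bigcup_{e:\,x\in I_e^+}J(e^+).
$$
Choose $c>0$ smaller than the distance between $I_e^-$ and $I_{e'}^+$ for all $e\ne e'$. Let $P$ be the union of the sets $I_e^-+c\mathbb B$ with $p\in a(e)$. Assumption 2.1 holds, and $\ell(x)\subset a(e)$ on $I_e^+$.

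Let $\delta<c/2$. If $x$ is within $\delta$ of $I_e^-$, then $a(e)\subset\ell_\delta(x)$ and $G_\delta(x)\subset J(e^+)+\delta\mathbb B$. Hence, the word of each complete solution to $\mathcal H_\delta$ from $\mathcal X_o+\delta\mathbb B$ contains, letter by letter, the word of a path from an initial node. The system therefore robustly satisfies $\psi$.

*A memoryless strategy.* By 4), there is a conclusive $v:\mathbb R^2\to\mathbb R$. Replacing $v$ by $-v$ if necessary, assume $v(\zeta)\le v(\alpha)$. Then
$$
v(x_e)\le v(x_{e'})\quad\Longrightarrow\quad v(I_e^+)\cap v(I_{e'}^-)\ne\emptyset.\tag{9}
$$
Indeed, both images are intervals. The first is not entirely above the second because $v(x_e)\le v(x_{e'})$. It is not entirely below the second because $v(\alpha)\ge v(\zeta)$.

For a vertex $g$ of Eve, let $e(g)$ minimize $v(x_e)$ among all edges leaving nodes over $g$. Let Eve always play the move under $e(g)$. If no node lies over $g$, her choice is arbitrary.

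Consider a resulting play through $g_0,g_1,\dots$, with $g_0$ winning, and let $\nu_0$ be an initial node over $g_0$. Given a node $\nu_k$ over $g_k$, put $e_k=e(g_k)$ if $g_k$ belongs to Eve. Otherwise, let $e_k$ be the edge from $\nu_k$ over Adam's move. Set $\nu_{k+1}=e_k^+$.

In both cases, $v(x_{e_k})\le v(x_{e'})$ for some edge $e'$ leaving $\nu_k$. By (9), there is $x_k\in I_{e_k}^+$ with $v(x_k)\in v(J(\nu_k))$. Since $J(\nu_0)\subset\mathcal X_o$ and $J(\nu_{k+1})\subset G(x_k)$, this sequence satisfies (2). Its word is therefore in $L(\psi)$. As $\ell(x_k)\subset a(e_k)$, Eve wins the play. ∎

## VI. Certifying Boolean Combinations of Until Formulas

We prove Theorem 3.7.

### A. Upper Bound

By Proposition 4.5, it is enough to find a ranking of order $d$ for $\mathcal G$. For $S\in\Delta$, let $A_S$ be the set of vertices from which every infinite path satisfies $\bigvee_{l\in S}\psi_l$. The sets $A_S$ increase with $S$. Every initial vertex lies in $A_K$ for every clause $K$.

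Let $u\to u'$ and $a(u)\subset b$, where $b$ contains no $q_l$ with $l\in S$. Unfolding the until operators by one step gives
$$
u\in A_S\quad\Longrightarrow\quad u'\in A_{\{l\in S:\ p_l\in b\}}.\tag{10}
$$

Call $S$ *strong* if every $\psi_l$ with $l\in S$ is a strong until. The empty set is strong. For strong $S$ and $u\in A_S$, let $h_S(u)$ be the largest length of a path from $u$ in which no source of an edge carries a $q_l$ with $l\in S$. No such path is infinite, so $h_S(u)<|U|$. For other $S$, put $h_S=0$.

By Dilworth's theorem [22], $\Delta$ can be partitioned into $d$ chains. If the $i$th chain is $S^1\subset\dots\subset S^t$, define
$$
\rho_i(u)=j|U|+h_{S^j}(u),
$$
where $j$ is the least index with $u\in A_{S^j}$. If there is no such index, put $\rho_i(u)=(t+1)|U|$. Each $A_{S^j}$ is a sublevel set of $\rho_i$.

Let $w\notin L(\psi)$, and choose a clause $K$ such that every $\psi_l$, $l\in K$, is false on $w$. Put $S_0=K$ and $S_{k+1}=\{l\in S_k:p_l\in w_k\}$. Then $w_k$ contains no $q_l$ with $l\in S_k$. The sets $S_k$ are eventually equal to some $S$. This set is strong, because a weak until $\psi_l$ with $l\in S$ would hold on $w$. Let $i_k$ be the index of the chain containing $S_k$.

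Suppose that a sliding path exists. By (10) and the sublevel property, induction gives $\hat u_k,u_k\in A_{S_k}$ for all $k$. For large $k$, we have $S_k=S$ and a constant index $i_k=i$. Let $S'\subset S$ be the least member of chain $i$ with $u_k\in A_{S'}$. It is strong, and $w_k$ contains $p_l$ but not $q_l$ for each $l\in S'$. Hence $\hat u_{k+1}\in A_{S'}$ and $h_{S'}(\hat u_{k+1})<h_{S'}(u_k)$. It follows that
$$
\rho_i(u_{k+1})\le\rho_i(\hat u_{k+1})<\rho_i(u_k)
$$
for all large $k$, which is impossible. Thus $m(\psi)\le d$.

### B. Lower Bound

We may assume $d\ge2$. Let $S_1,\dots,S_d\in\Delta$ be such that none contains another. They are nonempty. Choose clauses $K_i\supset S_i$.

Let $Z$ be the boundary of $[-1,1]^d$. Choose distinct points $\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d,\zeta$ outside the cube, and let $D$ consist of $Z$ and these points. Put $C=\emptyset$, $\mathcal X_o=\{\alpha_1,\dots,\alpha_d\}$, and
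$$
\begin{aligned}
G(\alpha_i)&=\{z\in Z:z_i=1\}, & G(\beta_j)&=\{\beta_j\},\\
G(z)&=\{\zeta\}\cup\{\beta_j:z_j=-1\}\quad(z\in Z),\qquad & G(\zeta)&=\{\zeta\}.
\end{aligned}
$$
Assumption 2.1 holds. Choose the sets of the propositions so that $\ell$ is constant near each component of $D$, with
$$
\begin{aligned}
\ell(\alpha_i)&=\{p_l:l\in S_i\}\cup\{q_l:l\notin K_i\},\qquad & \ell|_Z&=\{p_1,\dots,p_R\},\\
\ell(\beta_j)&=\{q_l:l\notin S_j\}, & \ell(\zeta)&=\{q_1,\dots,q_R\}.
\end{aligned}
$$

Along the itinerary $\alpha_i,Z,\beta_j,\beta_j,\dots$, the formula $\psi_l$ is false exactly when $l\in K_i\setminus(S_i\setminus S_j)$. By minimality of $K_i$, the formula $\psi$ is false exactly when $S_i\subset S_j$, that is, when $i=j$. Along $\alpha_i,Z,\zeta,\zeta,\dots$, the false indices form the proper subset $K_i\setminus S_i$ of $K_i$, so $\psi$ holds.

The faces $z_i=1$ and $z_i=-1$ are at distance two. For small $\delta$, no solution to $\mathcal H_\delta$ that starts near $\alpha_i$ can therefore arrive near $\beta_i$. Hence the system robustly satisfies $\psi$.

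Let $v:\mathbb R^d\to\mathbb R^m$ be continuous, with $m<d$. The Borsuk–Ulam theorem [23] states that a continuous map from the sphere in $\mathbb R^d$ to $\mathbb R^m$ takes the same value at some pair of antipodal points. By radial projection, $v(z)=v(-z)$ for some $z\in Z$. After exchanging $z$ and $-z$ if necessary, $z_i=1$ for some $i$. The sequence
$$
\alpha_i,\ -z,\ \beta_i,\ \beta_i,\ \dots
$$
satisfies (2), and its word violates $\psi$. So $v$ is not conclusive, and Proposition 4.1 gives $m(\psi)\ge d$. ∎

**Remark 6.1.** The argument exchanges two points with the same label at a single instant. It therefore also applies when $v$ depends on the number of jumps, and when the inequalities may refer to the label reached after a jump.

## VII. Conclusion

For compact hybrid inclusions with regular data, robust satisfaction of a formula built from $\wedge$, $\vee$, and until operators is equivalent to a polynomial certificate. Scalar comparison is complete exactly for the positional formulas. For positive Boolean combinations of until formulas on distinct propositions, the worst-case number of functions is the size of the largest antichain among the subsets of the clauses.

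We have not bounded the degrees of the polynomials or the number of levels in the gains. For general nested formulas, we do not know how to compute $m(\psi)$ beyond deciding whether it equals one. Our certificates of higher order use a timer, and our lower bounds use set-valued jumps. Whether the timer can always be removed without increasing the order, and what the counts are for differential equations alone, remain open.

## Appendix: Auxiliary Result

**Lemma A.1.** *Let $\gamma_a:\mathbb Z\to\{0,\dots,N+1\}$, $a\in\Sigma$, be nondecreasing in the argument and in $a$. Suppose that $\gamma_a(k)=0$ for $k\le0$, that $\gamma_a(N)\le N$, and that $\gamma_a(k)=N+1$ for $k>N$. Let $T>0$ and $\theta=(4|\Sigma|+2)T$. There are $\kappa>0$ and bounded Lipschitz functions $g_b:\mathbb R\to\mathbb R$, with flows $\Phi_b^s$, such that:*

a) *For $k\in\{1,\dots,N\}$, we have $\Phi_b^s(k)\ge\min\{k,\gamma_b(k)\}$ for $s\in[0,2T]$, and $\Phi_b^s(k)\ge\gamma_b(k)$ for $s\in[T,2T]$. Also, $\Phi_b^s(N+1)\ge N+1$ for all $s\ge0$.*

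b) *If $k\in\{0,\dots,N\}$ and $\gamma_a(k)\le k$, every solution to $\dot y=\kappa+\max_{b\subset a}g_b(y)$ with $y(0)\le k+\frac12$ stays at most $k+\frac12$ and satisfies $y(\theta)\le\gamma_a(k)+\frac12$.*

*Proof.* Let $c=N/T$. For $k\in\mathbb Z$, put $g_b(k)=c$ if $\gamma_b(k)\ge k$, and $g_b(k)=-c$ otherwise. Put $g_b(k+\frac12)=c$ if $\gamma_b(k)>k$, and $g_b(k+\frac12)=-c$ otherwise. Interpolate linearly.

We now slow $g_b$ down in a few places. For $1\le k\le N$, let $I_b(k)=\{l\in\mathbb Z:\gamma_b(k)<l\le k\}$. Let $Y_b$ be an inclusion-minimal set of integers meeting every nonempty $I_b(k)$.

Each $I_b(k)$ contains at most two points of $Y_b$. Indeed, suppose that it contains $l_1<l_2<l_3$. Any $I_b(k')$ containing $l_2$ contains $l_3$ if $k'\ge k$, and $l_1$ if $k'\le k$. So $l_2$ could be removed.

Each $l\in Y_b$ lies in some $I_b(k)$, so $\gamma_b(l-1)\le\gamma_b(l)\le l-1$. Hence $g_b=-c$ on $[l-\frac12,l]$. On this *slow interval*, replace $g_b$ by a negative Lipschitz function, equal to $-c$ at both ends, for which the crossing time is $2T$.

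For a), suppose first that $\gamma_b(k)\ge k$. By monotonicity, $g_b=c$ on $[k,\gamma_b(k)]$. The solution from $k$ is increasing and reaches $\gamma_b(k)$ by time $N/c=T$. If instead $\gamma_b(k)<k$, a slow interval lies between $\gamma_b(k)$ and $k$, so the solution stays above $\gamma_b(k)$ up to time $2T$. The last claim holds because $g_b(N+1)=c$.

For b), let $b\subset a$. Monotonicity gives $g_b=-c$ on $[\gamma_a(k)+\frac12,\,k+\frac12]$, except on slow intervals with $l\in Y_b\cap I_b(k)$. There are at most two of these for each $b$. Thus $\max_{b\subset a}g_b$ is negative on this closed interval, and its flow crosses the interval in time at most
$$
N/c+4|\Sigma|T=(4|\Sigma|+1)T<\theta .
$$
There are finitely many pairs $(k,a)$. For a small $\kappa>0$, the field $\kappa+\max_{b\subset a}g_b$ is therefore still negative on each such interval and crosses it in less than $\theta$. This proves b). ∎
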